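\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Learning over networks under generic complex subspace constraints: The feasibility threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
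Diffusion learning under a subspace constraint needs a combination matrix that respects the topology and whose powers converge to the projector onto the subspace. This paper asks how large the dimension $P$ of the subspace can be. We consider arbitrary undirected networks, complex weights, and almost every proper complex subspace. The answer is governed by one integer $r$, the largest rank at which a generic matrix is determined, up to finitely many choices, by its entries on the sparsity pattern of the network. If $P>r$, no suitable matrix exists, and the strategy has an error floor that cannot be removed by tuning the weights and reducing the step-size. If $P\le r-21\sqrt{r\ln\Delta}$, where $\Delta$ is the largest number of parameters in a neighborhood, a suitable matrix exists, and its $M-P$ remaining eigenvalues ($M$ being the total number of parameters) can be placed arbitrarily close to any prescribed values. The threshold is therefore $(1-o(1))r$ whenever $r/\ln\Delta\to\infty$, whatever the number of agents. For Erd\H{o}s--R\'enyi networks of $N$ scalar agents with mean degree much larger than $\ln N$ and much smaller than $N$, it is asymptotically half the mean degree.
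\end{abstract}

\section{Introduction}
In multitask inference, networked agents use streaming data to estimate parameter vectors that are distinct but related. Nassif, Vlaski, and Sayed~\cite{partI,partII} model the relation by a subspace. Agent $k$ has a convex cost $J_k(w_k)$ with $w_k\in\C^{M_k}$, and the $N$ agents seek
\begin{equation}\label{eq:problem}
w^o=\arg\min_{w\in\cR(U)}\ \sum_{k=1}^N J_k(w_k),
\end{equation}
where $w$ stacks the vectors $w_k$, $M=\sum_kM_k$, and $U$ is an $M\times P$ matrix of rank $P$. Their strategy alternates a stochastic gradient step with a combination over the neighborhood $\cN_k$, which includes $k$:
\begin{equation}\label{eq:strategy}
\psi_{k,n}=w_{k,n-1}-\mu\widehat{\nabla_{w_k^*}J_k}(w_{k,n-1}),\qquad
w_{k,n}=\sum_{\ell\in\cN_k}A_{k\ell}\psi_{\ell,n}.
\end{equation}
They show that, for small step-sizes $\mu$, it has mean-square error $O(\mu)$ and matches the centralized steady-state performance. These conclusions assume that $A=[A_{k\ell}]$ satisfies
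\begin{equation}\label{eq:feas}
AU=U,\qquad U^*A=U^*,\qquad \rho(A-\cP_U)<1,\qquad A_{k\ell}=0\ \text{ for }\ell\notin\cN_k,
\end{equation}
where $\cP_U$ is the orthogonal projector onto $\cR(U)$. The first three conditions are equivalent to $A^n\to\cP_U$~\cite[Lemma~1]{partI}. We call $U$ \emph{feasible} when~\eqref{eq:feas} has a solution.

For consensus, feasibility amounts to connectedness~\cite{xiao}. For general subspaces the conditions go back to~\cite{barbarossa}. It is observed in~\cite{partI} that larger subspaces call for better connected networks, and that the feasibility problem is difficult. Subsequent works assume a solution, or search numerically for one, possibly after adding links~\cite{partII,dilorenzo,wadehra}. A necessary rank condition for the related problem of projection by symmetric graph filters is given in~\cite{romero}. To our knowledge, this literature does not determine how many dimensions a given network supports.

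The main difficulty is the spectral condition, which is not convex. It becomes convex if $A$ is required to be Hermitian, as in~\cite{partII}. However, Remark~3 gives networks on which Hermitian weights already fail for an open set of planes, while general weights work for almost all subspaces of large dimension. If only the right eigenvectors are prescribed, as in affine formation control~\cite{lin}, the eigenvalues of $I-A$ can be moved by rescaling its rows~\cite{fisher,friedland}. In~\eqref{eq:feas}, such a rescaling destroys the condition $U^*A=U^*$.

We show that, for generic complex subspaces, the answer is nevertheless governed by a linear-algebraic quantity. Section~\ref{sec:rank} attaches to each undirected network its \emph{completion rank} $r$, a notion from low-rank matrix completion~\cite{singer,ktt,knn}. Let $\Delta=\max_k\sum_{\ell\in\cN_k}M_\ell$. In Section~\ref{sec:analysis} we prove that, with complex weights,
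\begin{equation}\label{eq:summary}
\begin{array}{lcl}
1\le P\le r-21\sqrt{r\ln\Delta}&\Longrightarrow&\text{almost every }U\in\C^{M\times P}\text{ is feasible},\\[0.5ex]
r<P<M&\Longrightarrow&\text{almost every }U\in\C^{M\times P}\text{ is infeasible}.
\end{array}
\end{equation}
No regularity or expansion is assumed, and the gap does not depend on $N$. The two bounds agree to first order when $r/\ln\Delta\to\infty$. In the first range, $\rho(A-\cP_U)$ can be made arbitrarily small. In the second, strategy~\eqref{eq:strategy} itself fails, even with weights that violate the first three conditions in~\eqref{eq:feas} or depend on $\mu$. Section~\ref{sec:random} evaluates the threshold for random networks.

The positive result is an asymptotic existence statement. With our constant, its range is empty unless $r>3000$, and it does not bound the size of the weights. Real or otherwise structured subspaces may belong to the exceptional null sets in~\eqref{eq:summary}.

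\noindent\textbf{Notation:} We write $(\cdot)^\top$, $\overline{(\cdot)}$, and $(\cdot)^*$ for transpose, conjugate, and conjugate transpose. The range and spectral radius are $\cR(\cdot)$ and $\rho(\cdot)$. We let $[M]=\{1,\ldots,M\}$, $S+i=S\cup\{i\}$, and $(x)_+=\max\{x,0\}$. The rows of $U$ indexed by $S$ form $U_S$, and $L[J]$ is the principal submatrix of $L$ on $J$. The dual of a vector space $E$ is $E^\vee$. A property is \emph{generic} if it holds on a nonempty Zariski-open set. ``Almost every'' refers to Lebesgue measure.

\section{The completion rank of a network}\label{sec:rank}
Each coordinate in $[M]$ belongs to an agent. Let $\Omega\subset[M]^2$ consist of the pairs of coordinates that belong to the same agent or to neighboring agents. Put $\Omega_i=\{j:(i,j)\in\Omega\}$, so that $\Delta=\max_i|\Omega_i|$. A matrix is \emph{local} if it vanishes outside $\Omega$. We shall only use that $\Omega$ is symmetric and contains the diagonal, and we call any such set a \emph{pattern}.

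Let $U\in\C^{M\times a}$ and $V\in\C^{M\times b}$ have rows $u_j^\top$ and $v_i^\top$, and let $S,T\subset[M]$. A \emph{flex} on $S\times T$ is a choice of vectors $y_i\in\C^a$ ($i\in S$) and $z_j\in\C^b$ ($j\in T$) such that
\begin{equation}\label{eq:flex}
X_{ij}\triangleq y_i^\top u_j+v_i^\top z_j=0\qquad\text{for all }(i,j)\in\Omega\cap(S\times T).
\end{equation}
The flexes $y_i=Qv_i$, $z_j=-Q^\top u_j$ are \emph{trivial}. They form a space of dimension $ab$ if $U_T$ has rank $a$. Define
\begin{equation}
d(S,T;a,b)\triangleq\dim\{\text{flexes on }S\times T\}-ab\qquad\text{for generic }(U,V),
\end{equation}
and write $d(a,b)$ when $S=T=[M]$. By symmetry of the pattern, $d(S,T;a,b)=d(T,S;b,a)$. The \emph{completion rank} is
\begin{equation}
r\triangleq\max\{s\le M:\ d(s,s)=0\}.
\end{equation}
For $a=b=s$, equations~\eqref{eq:flex} say that the entries of $VU^\top$ on $\Omega$ do not change to first order. Thus $r$ is the largest rank at which these entries generically determine the matrix up to finitely many choices~\cite{singer,ktt}.

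It is useful to view~\eqref{eq:flex} one row at a time. Let $\{E_i\}_{i\in[M]}$ be subspaces of a finite-dimensional space $E$. For a subspace $K\subset E^\vee$, let $K|_i$ be the space of restrictions of its elements to $E_i$. For generic $v_i\in\C^b$, put
\begin{align}
g_S(b)&\triangleq\dim\{Z:\C^b\to E^\vee\text{ linear}:\ Zv_i\text{ vanishes on }E_i\text{ for all }i\in S\},\label{eq:g}\\
\sigma_S(b)&\triangleq\max_{K\subset E^\vee}\Big(b\dim K-\sum_{i\in S}\dim K|_i\Big).\label{eq:sigma}
\end{align}
Both are nonnegative and do not increase when $S$ grows. Potentials of the form~\eqref{eq:sigma} appear in coding theory~\cite{lms}, and are related to matrix completion in~\cite{bcdz}.

\begin{lemma}{\emph{(Row description of flexes).}}\label{lem:row}
\emph{(a)} We have $\sigma_S(b)\le g_S(b)$, and $g_S(b)$ is nondecreasing and convex in $b$. For $b\ge1$ there is a subspace $K\subset E^\vee$ such that
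\begin{equation}\label{eq:marg}
\dim K=g_S(b)-g_S(b-1),\qquad \dim K|_i=g_S(b)-g_{S+i}(b)\quad\text{for all }i\notin S.
\end{equation}
\emph{(b)} Let $|T|\ge a$ and let $U\in\C^{M\times a}$ be generic. Take $E=\{c\in\C^T:c^\top U_T=0\}$, and let $E_i$ consist of the vectors of $E$ supported on $\Omega_i\cap T$. Then
\begin{equation}\label{eq:row}
d(S,T;a,b)=\sum_{i\in S}(a-|\Omega_i\cap T|)_++g_S(b).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:row}.
\end{proof}
In particular, $d(a,b)=0$ for all $a,b\le r$.

\noindent\textbf{Remark 1.} (Computing and bounding $r$). The value $d(s,s)$ is obtained, with probability one, from the rank of one linear system with Gaussian $(U,V)$. Formula~\eqref{eq:row} and a count of equations give
\begin{equation}\label{eq:count}
r\le\min_i|\Omega_i|\le\Delta,\qquad 2Mr-r^2\le|\Omega|.
\end{equation}

\noindent\textbf{Remark 2.} (Many parameters per agent). Fix a connected network and let $M_k=m$ for all $k$. At $a=b=m$, a flex is trivial on the complete block formed by two neighbors. Overlapping blocks have the same $Q$, so $r\ge m$. Since $\Delta\le Nm$, the bounds in~\eqref{eq:summary} agree to first order as $m\to\infty$.

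\noindent\textbf{Remark 3.} (Hermitian weights). Consider the complete bipartite network with $m\ge3$ scalar agents on each side. For $s\le m$, a flex is trivial on each of the two off-diagonal blocks, with matrices $Q_1$ and $Q_2$. The diagonal imposes the $2m$ conditions $u_i^\top(Q_1-Q_2)v_i=0$. Hence $d(s,s)=(s^2-2m)_+$ and $r=\lfloor\sqrt{2m}\rfloor$, far below the bounds~\eqref{eq:count}. By~\eqref{eq:summary}, the threshold is $(1-o(1))\sqrt{2m}$.

Now let $2\le P<2m$ and suppose a Hermitian $A$ solves~\eqref{eq:feas}. Then $L=I-A$ is nonzero and positive semidefinite. Its diagonal blocks $D_1,D_2$ are diagonal matrices, and $LU=0$ gives $U_1^*D_1U_1=U_2^*D_2U_2$, where $U_1,U_2$ are the two halves of $U$. Suppose that $|U_{i1}|>|U_{i2}|$ on the first side and $|U_{i1}|<|U_{i2}|$ on the second. Subtracting the $(2,2)$ entry of the identity from its $(1,1)$ entry gives $D_1=D_2=0$, and so $L=0$. Hermitian weights therefore fail on this open set. This is the quadric separation obstruction of~\cite{cg}.

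\section{Feasibility analysis}\label{sec:analysis}
\subsection{Modeling conditions}
\begin{assumption}{\emph{(Network and weights).}}\label{as:net}
The network is undirected, the sizes $M_k\ge1$ are arbitrary, and the entries of $U$ and $A$ are complex.
\end{assumption}
For $U,V\in\C^{M\times P}$, a \emph{stress} is an element of
\begin{equation}
\cL(U,V)\triangleq\{L\text{ local}:\ LU=0,\ V^\top L=0\}.
\end{equation}
The linear conditions in~\eqref{eq:feas} say that $I-A\in\cL(U,\overline U)$. A nonzero polynomial in $(U,V)$ is nonzero at $(U,\overline U)$ for almost every $U$. It therefore suffices to establish generic properties with $U$ and $V$ independent.

The map $L\mapsto(LU,V^\top L)$ on local matrices is the transpose of the map in~\eqref{eq:flex}. Indeed, if $Y$ and $Z$ have rows $y_i^\top$ and $z_j^\top$, then
\begin{equation}\label{eq:pair}
\sum_{i,j}L_{ij}X_{ij}=\tr(Y^\top LU)+\tr(V^\top LZ).
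\end{equation}
For $P\le r$, let $\cO$ be the Zariski-open set of pairs $(U,V)$ with $U$ of rank $P$ and only trivial flexes. The dimension of $\cL(U,V)$ is constant on $\cO$. Hence
\begin{equation}
\cB\triangleq\{(U,V,L):\ (U,V)\in\cO,\ L\in\cL(U,V)\}
\end{equation}
is a vector bundle over $\cO$, and is irreducible. A Zariski-open condition that holds at one point of $\cB$ thus holds generically.

\subsection{Dimensions above the completion rank}
\begin{theorem}{\emph{(Infeasibility and error floor).}}\label{th:conv}
Under Assumption~\ref{as:net}, let $r<P<M$. Almost every $U\in\C^{M\times P}$ is infeasible. Moreover, for almost every $U$ there is $c_0>0$ with the following property. Let $0<\mu<1$, and let $A$ be any local matrix with $\rho((1-\mu)A)<1$. Then there is a unit vector $w^\star$ such that strategy~\eqref{eq:strategy}, with costs $J_k(w_k)=\|w_k-w_k^\star\|^2$ and exact gradients, converges to a point $w_\infty$ with
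\begin{equation}
\|w_\infty-w^o\|\ge c_0-\mu.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}
The condition $\rho((1-\mu)A)<1$ just says that the recursion is asymptotically stable for these costs.

\subsection{Stresses of maximal rank}
We turn to dimensions below $r$. The first step is to find stresses whose kernel is no larger than required.
\begin{lemma}{\emph{(Generic stresses).}}\label{lem:stress}
Let $1\le P<s\le r$. For generic $(U,V,L)\in\cB$:
\emph{(a)} $L$ has rank $M-P$;
\emph{(b)} for $P\le j<s$, all minors of $L$ of order $M-j$ are nonzero;
\emph{(c)} all principal minors of $L$ of order at most $M-P$ are nonzero.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stress}. Part (a) adapts to Hermitian matrices the arguments of Connelly~\cite{connelly} and of Gortler, Healy, and Thurston~\cite{ght} on global rigidity.
\end{proof}

\subsection{Eigenvalue assignment through reserved coordinates}
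Lemma~\ref{lem:stress} says nothing about the location of the nonzero eigenvalues. To move them, we split the coordinates into a large set that carries a stress and a small reserve. Each reserved coordinate will control a whole group of eigenvalues.

Fix $P<s\le r$. We call $S\subset[M]$ an \emph{$s$-base} if
\begin{equation}
|S|\ge s,\qquad d(S,S;s,s)=0,\qquad |\Omega_\gamma\cap S|\ge s\quad\text{for all }\gamma\notin S.
\end{equation}
The coordinates $\gamma\notin S$ are \emph{reserved}. Let $(U_S,V_S,L_0)$ be a generic point of the bundle of the pattern $\Omega\cap(S\times S)$, to which Lemma~\ref{lem:stress} applies. Let $F=\{c\in\C^S:c^\top U_S=0\}$, and let $F_\gamma$ consist of the vectors of $F$ supported on $\Omega_\gamma\cap S$. For $J\subset S$ with $|J|\le|S|-P$, let $F(J)\subset F$ be the span of the rows of $L_0$ indexed by $J$. These rows are independent. Put
\begin{equation}
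x(J)\triangleq\dim\frac{F}{F(J)}=|S|-P-|J|,\qquad m_\gamma(J)\triangleq\dim\frac{F_\gamma+F(J)}{F(J)}.
\end{equation}

For $j\in S\setminus J$, let $\xi_{J,j}$ be the unique vector supported on $J+j$, with $j$-th entry one, such that $L_0\xi_{J,j}$ vanishes on $J$. These vectors span the annihilator of $F(J)$ in $\C^S$. We can therefore select $m_\gamma(J)$ coordinates $j$ for which the functionals $c\mapsto c^\top\xi_{J,j}$ are independent on $F_\gamma$. We call such a set of coordinates a \emph{cell} for $(\gamma,J)$.

A \emph{run} starts from $J=\emptyset$ and visits each reserved coordinate once, in some order. At the visit of $\gamma$, it adds to $J$ a cell for $(\gamma,J)$. The run is \emph{complete} if it ends with $x(J)=0$.

\begin{lemma}{\emph{(Assignment criterion).}}\label{lem:assign}
Let $S$ be an $s$-base.
\emph{(a)} For every reserved $\gamma$ and every $J$ as above, $m_\gamma(J)\ge\min\{s-1-P,\,x(J)\}$.
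\emph{(b)} Suppose a complete run exists. Then, for almost every $U\in\C^{M\times P}$, a generic monic polynomial of degree $M-P$ is the characteristic polynomial, on $\cR(U)^\perp$, of some $L\in\cL(U,\overline U)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:assign}.
\end{proof}

\subsection{Choice of the reserve}
We select the reserve at random. Since $M$ may be arbitrarily large compared with $\Delta$, a random choice can cause damage somewhere in the network. The next lemma bounds the expected amount of damage, which is then repaired. Let $S_q\subset[M]$ contain each index independently with probability $q$.

\begin{lemma}{\emph{(Sampling a family of subspaces).}}\label{lem:sample}
Let $\dim E\le M$, let $R\ge2$ be an integer, and suppose $\sigma_{[M]}(R)\le\sigma_0$. Let $b\ge0$ be an integer.
\emph{(a)} If $b\le R-1$ and $0\le q<1$, then
\begin{equation}
\E\,\sigma_{S_q}(b)\le RM\,\Prob\big(\Bin(R-1,q)<b\big)+R\sigma_0.
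\end{equation}
\emph{(b)} If $\lambda\ge4$, $q\le1-1/R$, and $b\le qR-5\sqrt{\lambda R}$, then
\begin{equation}
\E\,g_{S_q}(b)\le R^2(Me^{-\lambda}+\sigma_0).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\subsection{Dimensions below the completion rank}
\begin{theorem}{\emph{(Feasibility and eigenvalue assignment).}}\label{th:main}
Under Assumption~\ref{as:net}, let
\begin{equation}\label{eq:range}
1\le P\le r-21\sqrt{r\ln\Delta},\qquad P<M.
\end{equation}
Suppose $\Delta\ge2$. For almost every $U\in\C^{M\times P}$, a generic monic polynomial of degree $M-P$ is the characteristic polynomial, on $\cR(U)^\perp$, of a local matrix $A$ with $AU=U$ and $U^*A=U^*$. In particular, $U$ is feasible, and for each $\epsilon>0$ problem~\eqref{eq:feas} has a solution with $\rho(A-\cP_U)<\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}
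The conditions $\Delta\ge2$ and $P<M$ exclude from the first line of~\eqref{eq:summary} only the case $M=P=1$, by~\eqref{eq:count}. In that case $A=1$ is a solution.

\begin{corollary}{\emph{(Learning performance).}}
In the setting of Theorem~\ref{th:main}, for almost every $U$ there is one constant local matrix $A$ with the following property. For all costs and gradient noises satisfying Assumptions~1 and~2 of~\cite{partI}, strategy~\eqref{eq:strategy} achieves $\limsup_{n\to\infty}\E\|w^o_k-w_{k,n}\|^2=O(\mu)$ at each agent, for sufficiently small $\mu$.
\end{corollary}
\begin{proof}
These assumptions ask for convex costs with bounded Hessians whose sum is strongly convex on $\cR(U)$. They also ask for noises that are conditionally unbiased, uncorrelated across agents, and of at most quadratically growing variance. Under them,~\cite[Theorem~1]{partI} gives the conclusion for any solution of~\eqref{eq:feas}.
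\end{proof}
Under the further smoothness and moment conditions of~\cite[Theorem~2]{partII}, the same matrix attains the centralized mean-square deviation to first order in $\mu$. How small $\mu$ must be depends on $A$.

\section{Application to random networks}\label{sec:random}
Consider $N$ scalar agents, with each pair linked independently with probability $q$. For these networks the count in~\eqref{eq:count} is asymptotically exact, and a generic subspace costs two neighbors per dimension.

\begin{theorem}{\emph{(Half the mean degree).}}\label{th:random}
Let $N\to\infty$ with $q\to0$ and $Nq/\ln N\to\infty$, and fix $\delta>0$. With probability tending to one, the network has the following two properties for complex weights. If $1\le P\le(1-\delta)Nq/2$, almost every $U\in\C^{N\times P}$ is feasible. If $(1+\delta)Nq/2\le P<N$, almost every $U\in\C^{N\times P}$ is infeasible.
\end{theorem}
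\begin{proof}
See Appendix~\ref{app:random}. The estimate of $r$ there is a counterpart of the results of~\cite{lnpr,peled} on the rigidity of random graphs. It borrows from them the idea of tracking the links whose addition would increase the rank.
\end{proof}

\section{Conclusion}
For undirected networks, complex weights, and almost every proper complex subspace, we located the feasibility threshold of strategy~\eqref{eq:strategy} between $r-21\sqrt{r\ln\Delta}$ and $r$. When $r$ is large compared with $\ln\Delta$, a rank computation thus determines it to first order. We have not determined whether the gap can be reduced to a constant, whether the same law holds for real subspaces and real weights, or how large the weights must be near the threshold.

\appendices
\section{Proof of Lemma~\ref{lem:row}}\label{app:row}
(a) The maps $Z:\C^b\to K$ form a space of dimension $b\dim K$. Index $i$ imposes at most $\dim K|_i$ conditions on them, so $\sigma_S(b)\le g_S(b)$.

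Take a further generic $v\in\C^b$, and let $K$ consist of the vectors $Zv$, where $Z$ ranges over the space in~\eqref{eq:g}. The maps with $Zv=0$ are the solutions for the images of the $v_i$ in $\C^b/\C v$, and these images are generic. This gives the first identity in~\eqref{eq:marg}. Using $v$ as the vector of a new index $i$ gives the second. For $b\ge2$, imposing $Zv'=0$ for another generic $v'$ produces the corresponding space for $b-1$ as a subspace of $K$. The increments of $g_S$ are therefore nonnegative and nondecreasing.

(b) Let $Z\in\C^{T\times b}$ have rows $z_j^\top$. The equations of row $i$ in~\eqref{eq:flex} can be solved for $y_i$ if and only if $c^\top Zv_i=0$ for all $c\in E_i$. Their solutions then form an affine space of dimension $(a-|\Omega_i\cap T|)_+$. Finally, $E^\vee=\C^T/\cR(U_T)$, and the matrices $Z$ with columns in $\cR(U_T)$ account for $ab$ dimensions.

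\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
We use a standard fact, here and in Appendix~\ref{app:stress}. If $C(t)$ is a smooth family of linear maps whose rank is locally maximal at $t=0$, then
\begin{equation}\label{eq:maxrank}
C'(0)\ker C(0)\subset\cR(C(0)).
\end{equation}
Indeed, the rank is locally constant, so any vector of $\ker C(0)$ extends to a smooth $x(t)$ with $C(t)x(t)=0$. Differentiating gives~\eqref{eq:maxrank}.

Suppose the map $L\mapsto(LU,V^\top L)$ has its generic rank at $(U,V)$. Apply~\eqref{eq:maxrank} in an arbitrary direction $(U',V')$. By~\eqref{eq:pair}, every stress $L$ and flex $(Y,Z)$ satisfy $\tr(Y^\top LU')+\tr(V'^\top LZ)=0$. Hence
\begin{equation}\label{eq:flexker}
Y^\top L=0,\qquad LZ=0.
\end{equation}

For almost every $U$, the rank is generic at $(U,\overline U)$ and all $P\times P$ minors of $U$ are nonzero. Fix such a $U$. We claim that there is $c_0>0$ with
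\begin{equation}\label{eq:floor}
\|G^{-1}-\cP_U\|\ge c_0\qquad\text{for every invertible local }G.
\end{equation}
Suppose instead that $G_n^{-1}\to\cP_U$. Then $U_n=G_n^{-1}U\to U$ and $V_n=(G_n^{-1})^\top\overline U\to\overline U$. Also $G_nU_n=U$ and $V_n^\top G_n=U^*$ are bounded. The map $L\mapsto(LU_n,V_n^\top L)$ has constant rank for large $n$, including in the limit, so its pseudoinverse is bounded. Consequently $G_n=L_n+O(1)$ with $L_n\in\cL(U_n,V_n)$.

By constancy of rank again, any flex $(Y,Z)$ at $(U,\overline U)$ is a limit of flexes $(Y_n,Z_n)$ at $(U_n,V_n)$. By~\eqref{eq:flexker}, $G_nZ_n$ is bounded. Since $Z_n=G_n^{-1}(G_nZ_n)$, the columns of $Z$ lie in $\cR(U)$. In the same way, the columns of $Y$ lie in $\cR(\overline U)$.

If some $|\Omega_i|<P$, there would be a flex with $Z=0$ and exactly one nonzero row in $Y$. This is impossible, because no nonzero vector of $\cR(\overline U)$ has $M-1\ge P$ zero entries. So $|\Omega_i|\ge P$ for all $i$. Given any flex, subtract a trivial one to make $Z=0$. Then~\eqref{eq:flex} forces $Y=0$. Thus $d(P,P)=0$, contrary to $P>r$. This proves~\eqref{eq:floor}.

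If $A$ solved~\eqref{eq:feas}, then $(I+t(I-A))^{-1}$ would tend to $\cP_U$ as $t\to\infty$. So $U$ is infeasible.

For the quadratic costs, $w^o=\cP_Uw^\star$ and $w_\infty=A\psi$, where $\psi=(1-\mu)w_\infty+\mu w^\star$. Hence $\psi=G^{-1}w^\star$ with the local matrix $G=(I-(1-\mu)A)/\mu$. By~\eqref{eq:floor}, some unit vector $w^\star$ satisfies
\[
c_0\le\|\psi-w^o\|\le(1-\mu)\|w_\infty-w^o\|+\mu\|w^\star-w^o\|\le\|w_\infty-w^o\|+\mu.
\]

\section{Proof of Lemma~\ref{lem:stress}}\label{app:stress}
By irreducibility, it suffices to verify each nonvanishing condition at one point of $\cB$.

(a) Let $\cH$ be the real space of local Hermitian matrices, and let $\pi$ set the entries outside $\Omega$ to zero. The map $f(U)=\pi(UU^*)$ has differential $df_U(Z)=\pi(ZU^*+UZ^*)$. The orthogonal complement of $\cR(df_U)$ in $\cH$ is $\cS(U)=\{H\in\cH:HU=0\}$. The complex span of $\cS(U)$ is $\cL(U,\overline U)$. We first show that the following statements hold on a dense open set $\cG$ of matrices $U$ with $(U,\overline U)\in\cO$.
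\begin{enumerate}
\item[(i)] $\ker df_U=\{UQ:Q^*=-Q\}$.
\item[(ii)] The common kernel of the matrices in $\cS(U)$ is $\cR(U)$.
\item[(iii)] If $U'\in\C^{M\times P}$ and $f(U')=f(U)$, then $U'U'^*=UU^*$.
\end{enumerate}

If $df_U(Z)=0$, then $(\overline Z,Z)$ is a flex at $(U,\overline U)$. It is trivial, which gives (i).

For (ii), use $d(P,P+1)=0$ and~\eqref{eq:row}. By duality, for generic $\hat v_i\in\C^{P+1}$ the map $(c_i)\mapsto\sum_ic_i\otimes\hat v_i$ from $\bigoplus_iE_i$ to $E\otimes\C^{P+1}$ is onto. Read the $c_i$ as the rows of $L$, and the $\hat v_i$ as the rows of $[V,v]$. Then every $c$ with $c^\top U=0$ has the form $c^\top=v^\top L$ with $L\in\cL(U,V)$. This holds for generic $(U,V)$, and so gives (ii).

For (iii), consider the real Zariski closure of the image of $f$. It is irreducible, and its dimension is the generic rank of $df$. For $U$ outside a proper real algebraic set, $f(U)$ is a nonsingular point of it, with tangent space $\cR(df_U)$~\cite{bcr}. If $f(U')=f(U)$, then $\cR(df_{U'})$ lies in that tangent space, so $\cS(U)\subset\cS(U')$. By (ii), $U'=UQ$ for some $Q$. Then $U(QQ^*-I)\in\ker df_U$, and (i) gives $QQ^*=I$.

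Now choose $U\in\cG$ and $H\in\cS(U)$ so that the rank of $H$ is as large as possible. Let $K=\ker H$ and $\kappa=\dim K$, and suppose $\kappa>P$. Put
\[
\cT=\{df_U(Z):\ \cR(Z)\subset K\}.
\]
By (i), $\cT$ has real dimension $2\kappa P-P^2$. We claim that $\pi$ maps every Hermitian matrix with range in $K$ into $\cT$.

Let $H'\in\cH$ be orthogonal to $\cT$. The columns of $H'U$ then lie in $K^\perp=\cR(H)$, so $H'U+HU'=0$ for some $U'$. The spaces $\cS(\cdot)$ form a vector bundle over $\cG$, so there is a smooth curve $H(t)\in\cS(U+tU')$ with $H(0)=H$. Its derivative at zero differs from $H'$ by an element of $\cS(U)$. After adding $t$ times a smooth extension of that element, we may assume that the derivative is $H'$. By~\eqref{eq:maxrank}, $H'K\subset K^\perp$. So $H'$ is orthogonal to every Hermitian matrix with range in $K$, and the claim follows.

The positive semidefinite matrices of rank $j$ with range in $K$ form a manifold of dimension $2\kappa j-j^2$. Since $\pi$ preserves the trace, it is proper on the positive semidefinite cone. Let $\cD\subset\cT$ be the image of those matrices with $j<P$. It is closed and semialgebraic, of codimension at least $2\kappa-2P+1\ge3$. Hence $\cT\setminus\cD$ is connected.

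Over $\cT\setminus\cD$, the restriction of $\pi$ to the matrices with $j=P$ is a proper smooth map between manifolds of equal dimension. By (iii), the point $f(U)$ lies outside $\cD$ and has exactly one preimage. It is a regular value by the definition of $\cT$. The map thus has degree one modulo two, and is onto $\cT\setminus\cD$. But $-f(U)\in\cT$ has negative trace, so it lies neither in $\cD$ nor in the image. This contradiction shows that $\kappa=P$.

(b) Apply (a) with $j$ in place of $P$. We get a stress of rank $M-j$ whose two kernels have bases with no vanishing $j\times j$ minor. Any $M-j$ of its rows are independent, and so are any $M-j$ of its columns. All its minors of order $M-j$ are therefore nonzero. Keeping the first $P$ columns of the two bases gives a point of $\cB$.

(c) Take a generic $(U,V,L)$ and $J\subset J'$ with $|J'|=M-P$. The rows in $J'$ are independent. Add a small $t$ to their diagonal entries. Their common null space then has a basis $U(t)$ that is continuous in $t$, with $U(0)=U$. Each $U_{\Omega_i}$ has rank $P$, so the remaining rows can be adjusted continuously, within the pattern, to annihilate $U(t)$. The resulting local matrix has rank $M-P$ and kernels close to the original ones, so it defines a point of $\cB$. Its principal minor on $J$ is $\det(L[J]+tI)$, which is nonzero for small $t\ne0$.

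\section{Proof of Lemma~\ref{lem:assign}}\label{app:assign}
(a) Let $j=P+\min\{s-1-P,x(J)\}$. Choose $J'\supset J$ in $S$ of size $|S|-j$, and $T\subset\Omega_\gamma\cap S$ of size $j$. The vectors of $F$ supported on $T$ form a subspace of $F_\gamma$ of dimension $j-P$. By Lemma~\ref{lem:stress}(b), the minor of $L_0$ on rows $J'$ and columns $S\setminus T$ is nonzero. So this subspace meets $F(J')$, and hence $F(J)$, only in zero.

(b) Order the coordinates as in the run, with each reserved coordinate followed by its cell. Place the $P$ unused coordinates of $S$ last. Let $h_t(L)$ be the leading principal minor of order $t$, with $h_0=1$. We first find a point of $\cB$ at which $h_1,\ldots,h_{M-P}$ have independent differentials along the fiber.

Extend $U_S$ and $V_S$ by zero rows to matrices $U$ and $V$. Any flex at $(U,V)$ is trivial on $S\times S$. It is determined by this restriction, because each reserved coordinate has at least $P$ neighbors in $S$. Thus $(U,V)\in\cO$. Let $F'_\gamma$ be defined like $F_\gamma$, with $V_S$ in place of $U_S$. In block form with respect to $S$ and its complement, $\cL(U,V)$ contains all matrices
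\begin{equation}
L=\begin{bmatrix}L_0&B\\ C&\Lambda\end{bmatrix},
\end{equation}
where $\Lambda$ is diagonal, $B$ has columns $b_\gamma\in F'_\gamma$, and $C$ has rows $c_\gamma^\top$ with $c_\gamma\in F_\gamma$. Fix generic $b_\gamma$. We differentiate with respect to $(\Lambda,C)$ at $\Lambda=I$, $C=0$.

Suppose the first $t$ coordinates consist of $J\subset S$ and a set $\Gamma$ of reserved coordinates. At the chosen point, $h_t=\det L_0[J]\neq0$. The Schur complement formula gives
\begin{equation}
\frac{dh_t}{h_t}=\sum_{\gamma\in\Gamma}\big(d\Lambda_{\gamma\gamma}-dc_\gamma^\top L_0[J]^{-1}b_\gamma\big),
\end{equation}
where the inverse is padded with zeros. Put $\omega_t=dh_t/h_t-dh_{t-1}/h_{t-1}$. The variable $d\Lambda_{\gamma\gamma}$ occurs only in the form $\omega_t$ at the position of $\gamma$. It remains to show that the forms at the other positions are independent.

Let position $t$ hold $j\in S$, and let $J$ now denote the coordinates of $S$ that precede it. Define $\zeta_{J,j}$ like $\xi_{J,j}$, with $L_0^\top$ in place of $L_0$. Block inversion gives
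\[
L_0[J+j]^{-1}-L_0[J]^{-1}=\frac{\det L_0[J]}{\det L_0[J+j]}\,\xi_{J,j}\zeta_{J,j}^\top,
\]
and therefore
\begin{equation}\label{eq:omega}
\omega_t=-\frac{\det L_0[J]}{\det L_0[J+j]}\sum_{\gamma\text{ before }j}(\zeta_{J,j}^\top b_\gamma)\,(dc_\gamma^\top\xi_{J,j}).
\end{equation}
This system is block triangular, since $dc_\gamma$ does not occur in the cells that precede $\gamma$.

Consider the diagonal block of $\gamma$. Let $J_0$ be the set held by the run before the visit of $\gamma$, and let $j$ lie in the cell of $\gamma$. Then $\xi_{J,j}$ equals $\xi_{J_0,j}$ plus a combination of the $\xi_{J_0,j'}$ with $j'$ earlier in the same cell. The functionals $c\mapsto c^\top\xi_{J,j}$ of this cell are therefore independent on $F_\gamma$. In particular, each is nonzero.

The map $(U_S,V_S,L_0)\mapsto(V_S,U_S,L_0^\top)$ is an automorphism of the bundle, and our point is generic. Hence $b\mapsto\zeta_{J,j}^\top b$ is nonzero on $F'_\gamma$, and $\zeta_{J,j}^\top b_\gamma\ne0$. Each diagonal block of~\eqref{eq:omega} thus has full row rank. So $dh_1,\ldots,dh_{M-P}$ are independent.

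We pass from minors to eigenvalues by the graded scaling of Fisher and Fuller~\cite{fisher}. Let $e_t(L)$ be the sum of the principal minors of order $t$, and let $D=\mathrm{diag}\{\epsilon,\epsilon^2,\ldots,\epsilon^M\}$ in the chosen order. Then, as polynomials in $L$,
\[
\epsilon^{-t(t+1)/2}e_t(DL)=h_t(L)+O(\epsilon).
\]
Also $D\cL(U,V)=\cL(U,D^{-1}V)$ and $(U,D^{-1}V)\in\cO$. For small $\epsilon\ne0$, the map $(e_1,\ldots,e_{M-P})$ therefore has surjective differential along the fiber at the point $(U,D^{-1}V,DL)$ of $\cB$.

The scaling has changed $V$, but surjectivity of the differential is a Zariski-open condition on $\cB$. It therefore holds somewhere on $\cL(U,V)$ for generic $(U,V)$, and somewhere on $\cL(U,\overline U)$ for almost every $U$. For such $U$, the polynomial map $(e_1,\ldots,e_{M-P}):\cL(U,\overline U)\to\C^{M-P}$ is dominant. Its image contains a nonempty Zariski-open set. Finally, each $L\in\cL(U,\overline U)$ vanishes on $\cR(U)$ and preserves $\cR(U)^\perp$. Up to sign, the $e_t(L)$ are the coefficients of its characteristic polynomial on the latter space.

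\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
For any set function $f$,
\begin{equation}\label{eq:russo}
(1-q)\frac{d}{dq}\E f(S_q)=-\E\sum_{i\notin S_q}\big(f(S_q)-f(S_q+i)\big).
\end{equation}
We also use the Chernoff bound $\Prob(X<m-u)\le e^{-u^2/(2m)}$ for a binomial or Poisson variable $X$ of mean $m$.

(a) We first show that, for every $S$ and $1\le b\le R-1$,
\begin{equation}\label{eq:drift}
\sum_{i\notin S}\big(\sigma_S(b)-\sigma_{S+i}(b)\big)\ge(R-b)\big(\sigma_S(b)-\sigma_S(b-1)\big)-\sigma_0.
\end{equation}
For $t\in[0,1]$, let $K_t$ maximize
\[
\phi_t(K)=(b-t)\dim K-\sum_{i\in S}\dim K|_i.
\]
Only finitely many lists of dimensions occur, so $K_t$ can be taken piecewise constant. Then $\sigma_S(b)-\sigma_S(b-1)=\int_0^1\dim K_t\,dt$.

Let $E_i^\circ\subset E^\vee$ be the annihilator of $E_i$, so that $\dim K|_i=\dim K-\dim(K\cap E_i^\circ)$. It follows that $\phi_t$ is supermodular:
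\[
\phi_t(K+K')+\phi_t(K\cap K')\ge\phi_t(K)+\phi_t(K').
\]
In particular, $\phi_t(K+K_t)\ge\phi_t(K)$ for all $K$. For $i\notin S$, put
\[
G_i(t)=\max_K\big(\phi_0(K)-t\dim K|_i\big)=\max_K\big(\phi_t(K)+t\dim(K\cap E_i^\circ)\big).
\]
Replacing $K$ by $K+K_t$ does not decrease the last expression, so some maximizer contains $K_t$. Hence $-G_i'(t)\ge\dim K_t|_i$ wherever the derivative exists, and
\[
\sigma_S(b)-\sigma_{S+i}(b)=G_i(0)-G_i(1)\ge\int_0^1\dim K_t|_i\,dt.
\]
By hypothesis, $\sum_{i\in[M]}\dim K_t|_i\ge R\dim K_t-\sigma_0$. Since $\phi_t(K_t)\ge0$, the indices in $S$ contribute at most $b\dim K_t$ to this sum. Summing over $i\notin S$ proves~\eqref{eq:drift}.

The functions $\pi_b(q)=\Prob(\Bin(R-1,q)<b)$ satisfy $(1-q)\pi_b'=-(R-b)(\pi_b-\pi_{b-1})$. Put
\[
a_b(q)=\E\,\sigma_{S_q}(b)-RM\pi_b(q)-b\sigma_0.
\]
Then $a_0=0$ and $a_b(0)\le0$. By~\eqref{eq:russo} and~\eqref{eq:drift}, $(1-q)a_b'\le-(R-b)(a_b-a_{b-1})$. If $a_{b-1}\le0$, then $(1-q)^{-(R-b)}a_b$ is nonincreasing, so $a_b\le0$. Induction on $b$ proves (a).

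(b) For $0<t\le q$, let $m(t)=(1-t)(R-1)$ and $\beta(t)=\big(\lfloor m(t)-\sqrt{2\lambda m(t)}\rfloor\big)_+$. The complement $S_t^c$ is distributed as $S_{1-t}$. Part (a) gives
\[
\E\,\sigma_{S_t^c}(\beta(t))\le R(Me^{-\lambda}+\sigma_0)\triangleq c_1.
\]
By~\eqref{eq:marg} and~\eqref{eq:sigma}, for every $S$, $\beta\ge0$, and $j\ge1$,
\[
\sum_{i\notin S}\big(g_S(j)-g_{S+i}(j)\big)\ge\beta\big(g_S(j)-g_S(j-1)\big)-\sigma_{S^c}(\beta).
\]
Hence $f_j(t)=\E\,g_{S_t}(j)$ satisfies
\[
(1-t)f_j'\le-\beta(t)(f_j-f_{j-1})+c_1,\qquad f_0=0,\qquad f_j(0)\le RM\quad(j\le R).
\]
Let $\alpha(t)=\int_0^t\beta(u)(1-u)^{-1}du$, and let $\varpi_j(t)$ be the probability that a Poisson variable of mean $\alpha(t)$ is less than $j$. Then $(1-t)\varpi_j'=-\beta(t)(\varpi_j-\varpi_{j-1})$ almost everywhere. The induction of part (a), applied to $f_j-RM\varpi_j-c_1\ln\frac1{1-t}$, gives
\[
f_b(q)\le RM\varpi_b(q)+c_1\ln R.
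\]
Direct integration gives $R\ge\alpha(q)\ge q(R-1)-2\sqrt{2\lambda R}-\ln R$. Since $\lambda\ge4$ and $1+\ln R\le1.5\sqrt R$,
\[
\alpha(q)-\sqrt{2\lambda\alpha(q)}\ge qR-1-\ln R-3\sqrt{2\lambda R}\ge qR-5\sqrt{\lambda R}\ge b.
\]
So $\varpi_b(q)\le e^{-\lambda}$, and $f_b(q)\le(1+\ln R)c_1\le Rc_1$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Write $R=r$. At most $2RM$ of the equations~\eqref{eq:flex} are needed to force $d(R,R)=0$. Keep the corresponding entries, their transposes, and the diagonal. A matrix that is local for the smaller pattern is local for the original one. We may thus assume that $\Omega$ has at most $4RM$ off-diagonal entries, and that $R\le|\Omega_i|\le\Delta$ for all $i$.

By~\eqref{eq:range}, $R\ge2$ and $R>441\ln\Delta\ge441\ln R$. Hence $\Delta\ge R>3000$. Set
\begin{equation}
s=P+41,\qquad\lambda=\lceil8\ln\Delta\rceil,\qquad p=\frac{4\lambda}{R-1},\qquad q=1-\sqrt p.
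\end{equation}
Then $\lambda\le8.125\ln\Delta$, $1/R<p<0.08$, and
\begin{equation}\label{eq:level}
qR-5\sqrt{\lambda R}\ge R-7.001\sqrt{\lambda R}\ge R-20\sqrt{R\ln\Delta}\ge s.
\end{equation}
We construct an $s$-base with a complete run. The theorem then follows from Lemma~\ref{lem:assign}(b) with $A=I-L$. For its last assertion, choose a polynomial whose roots are all close to zero.

\emph{Step 1: Sampling rows and columns.} Let $T_1,T_2$ be independent copies of $S_q$. The set $\Gamma=[M]\setminus(T_1\cup T_2)$ contains each coordinate independently with probability $p$.

Let $\chi=d([M],T_2;s,R)=d(T_2,[M];R,s)$. By~\eqref{eq:row} with $T=[M]$ and $a=R$, we have $\chi=g_{T_2}(s)$ for a family with $g_{[M]}(R)=0$. Lemma~\ref{lem:sample}(b) and~\eqref{eq:level} give $\E\chi\le R^2Me^{-\lambda}$.

Next condition on $T_2$, and suppose $|T_2|\ge s$. For the family with $T=T_2$ and $a=s$, formula~\eqref{eq:row} reads $\chi=\sum_{i\in[M]}(s-|\Omega_i\cap T_2|)_++g_{[M]}(R)$. A second use of~\eqref{eq:row} and Lemma~\ref{lem:sample}(b) bounds the conditional mean of $d(T_1,T_2;s,s)$ by $R^2(Me^{-\lambda}+\chi)$. Let $d_0=d(T_1,T_2;s,s)$ if $|T_2|\ge s$, and $d_0=0$ otherwise. Then
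\begin{equation}
\E\,d_0\le2R^4Me^{-\lambda}.
\end{equation}

\emph{Step 2: Repair.} Call $i$ \emph{poor} if $|\Omega_i\cap T_1|<s$ or $|\Omega_i\cap T_2|<s$. By~\eqref{eq:level} and the Chernoff bound, the number $\nu$ of poor coordinates has mean at most $2Me^{-\lambda}$. Let $S$ initially consist of $T_1$, $T_2$, and the poor coordinates. If $|T_2|<s$, then $S=[M]$, which is an $s$-base. Otherwise, a flex on $S\times S$ with $a=b=s$ is determined by its restriction to $T_1\times T_2$ and its values at the poor coordinates. Hence $d(S,S;s,s)\le d_0+2s\nu$.

No coordinate outside $S$ is poor, so a flex on $S\times S$ has at most one extension to any larger set. If it extends to each set obtained by adding one or two coordinates, these extensions are compatible and define a flex on $[M]\times[M]$. That flex is trivial. Thus, while $d(S,S;s,s)>0$, we can reduce it by adding at most two coordinates.

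Do so by a fixed rule, until $S$ is an $s$-base. The reserved coordinates are $\Gamma\setminus S$, and
\begin{equation}\label{eq:repair}
\E|\Gamma\cap S|\le\E\big(\nu+2d_0+4s\nu\big)\le5R^4Me^{-\lambda}\le5M\Delta^{-4}.
\end{equation}

\emph{Step 3: A lower bound on the cell sizes.} Fix a generic $U\in\C^{M\times P}$. For each of the finitely many possible bases $S$, complete $U_S$ to a generic triple $(U_S,V_S,L_0)$. Let $E,E_i$ be the family of Lemma~\ref{lem:row}(b) for $U$ and $T=[M]$. It satisfies $\sigma_{[M]}(R)\le d(P,R)=0$. Put $m_\gamma(J)=0$ for $\gamma\in\Gamma\cap S$, and let
\[
\eta=|\Omega\cap(\Gamma\times\Gamma)|+\Delta|\Gamma\cap S|.
\]
We claim that, for every $J\subset S$ with $|J|\le|S|-P$ and every $\Gamma'\subset\Gamma$,
\begin{equation}\label{eq:cells}
\sum_{\gamma\in\Gamma'}m_\gamma(J)\ge\lambda x(J)-\sigma_{\Gamma'}(\lambda)-\eta.
\end{equation}
The space $F$ consists of the vectors of $E$ supported on $S$. Take a basis of the functionals on $F$ that vanish on $F(J)$, and extend each of them to $E$. The extensions span a space $K\subset E^\vee$ of dimension $x(J)$. If $\gamma$ is reserved, $F_\gamma$ has codimension at most $|\Omega_\gamma\cap\Gamma|$ in $E_\gamma$, so $\dim K|_\gamma\le m_\gamma(J)+|\Omega_\gamma\cap\Gamma|$. If $\gamma\in\Gamma\cap S$, then $\dim K|_\gamma\le\Delta$. Now~\eqref{eq:sigma} gives~\eqref{eq:cells}.

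By the bound on the size of $\Omega$ and~\eqref{eq:repair},
\begin{equation}\label{eq:eta}
\E\eta\le pM+4RMp^2+5M\Delta^{-3}\le17\lambda pM+5M\Delta^{-3}.
\end{equation}

\emph{Step 4: A run in random order.} Give the elements of $\Gamma$ independent uniform labels in $[0,1]$. Visit the reserved coordinates in increasing order of label, choosing cells by a fixed rule. Let $J_t$ be the set held at time $t$, and let $\Gamma_t$ be the set of elements of $\Gamma$ with label above $t$.

The set $\Gamma_{1/2}$ is distributed as $S_{p/2}$, and $(R-1)p/2=2\lambda$. For $t\le1/2$, Lemma~\ref{lem:sample}(a) therefore gives
\[
\E\,\sigma_{\Gamma_t}(\lambda)\le\E\,\sigma_{\Gamma_{1/2}}(\lambda)\le RMe^{-\lambda/4}\le M/\Delta.
\]
Given $T_1$, $T_2$, and the history up to time $t$, the labels in $\Gamma_t$ are independent and uniform on $(t,1]$. So, for $t\le1/2$, inequality~\eqref{eq:cells} gives
\[
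\frac{d}{dt}\E\,x(J_t)=-\frac1{1-t}\,\E\sum_{\gamma\in\Gamma_t}m_\gamma(J_t)\le-\E\sum_{\gamma\in\Gamma_t}m_\gamma(J_t)\le-\lambda\,\E\,x(J_t)+\frac M\Delta+\E\eta.
\]
Integrating, and using~\eqref{eq:eta} and $p>1/\Delta$,
\[
\E\,x(J_{1/2})\le Me^{-\lambda/2}+\frac{M/\Delta+\E\eta}{\lambda}\le17pM+\frac M\Delta\le18pM.
\]
On the other hand, by~\eqref{eq:repair},
\[
40\,\E|\Gamma_{1/2}\setminus S|\ge20pM-200M\Delta^{-4}\ge19pM.
\]
There is therefore an outcome with $40|\Gamma_{1/2}\setminus S|\ge x(J_{1/2})$. By Lemma~\ref{lem:assign}(a), each of the $|\Gamma_{1/2}\setminus S|$ remaining visits either lowers $x$ by at least $s-1-P=40$ or brings it to zero. This run is complete.

\section{Proof of Theorem~\ref{th:random}}\label{app:random}
Here $M=N$ and $\Delta\le N$. By Theorems~\ref{th:conv} and~\ref{th:main}, it suffices to show that $r/(Nq/2)\to1$ in probability. With probability tending to one, $|\Omega|=(1+o(1))N^2q$. Since $q\to0$, the upper bound follows from~\eqref{eq:count}.

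For the lower bound, consider first a fixed pattern, and write $d_s=d(s,s)$. Call $(i,j)$ \emph{$s$-free} if, for generic $(U,V)$ with $s$ columns, the functional $X_{ij}$ is nonzero on the space of flexes. This property is symmetric in $i$ and $j$. Let $n_s$ be the number of $s$-free ordered pairs. We need two facts.

\emph{Fact 1:} $n_s\ge\frac12(N-s)(d_s-d_{s-1})$ for $s\ge1$.

Let $d'$ refer to the pattern of all pairs that are not $s$-free. It contains $\Omega$, and $d'(s,s)=d_s$ and $d'(s-1,s-1)\le d_{s-1}$. Since $d'(s,s-1)=d'(s-1,s)$, there is $a\in\{s-1,s\}$ with $d'(a,s)-d'(a,s-1)\ge\frac12(d_s-d_{s-1})$. By the convexity in Lemma~\ref{lem:row}, $d'(a,N)\ge\frac12(N-s)(d_s-d_{s-1})$. Adding the $n_s$ missing equations gives the complete pattern, which has only trivial flexes. So $d'(a,N)\le n_s$.

\emph{Fact 2:} If $s\ge2$ and $(i,j)$ is $(s-1)$-free, then linking $i$ and $j$ lowers $d_s$ by two.

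Otherwise, $X_{ij}$ and $X_{ji}$ satisfy a nontrivial linear relation on the flexes at each generic $(U,V)$ with $s$ columns. Delete a column of $U$ and the matching column of $V$. Flexes of the smaller pair, padded with zeros, are flexes of the larger pair, so they satisfy the same relation. On them both functionals are nonzero. Thus, with $s-1$ columns, $X_{ij}=cX_{ji}$ for a nonzero rational function $c$ of the $s-1$ pairs of columns.

This function takes the same value on any $s-1$ out of $s$ generic pairs of columns. It is therefore constant. But multiplying $v_i$ and $y_i$ by two maps flexes to flexes, doubles $X_{ij}$, and leaves $X_{ji}$ unchanged. This is a contradiction.

Now let $\Phi_s(q)=\E\,d_s\le N^2$, with $\Phi_0=0$. The two facts and~\eqref{eq:russo}, applied to the set of links, give
\[
\Phi_s'\le-\tfrac12(N-s+1)(\Phi_{s-1}-\Phi_{s-2})\quad(s\ge2),\qquad\Phi_1'\le0.
\]
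Fix $0<\epsilon<1$. Put $\theta=1-\epsilon$, $m=\lfloor\epsilon N\rfloor$, and $\Psi=\sum_{s=1}^m\theta^s\Phi_s$. Then
\[
\Psi'\le-\frac{\theta^2N}2\sum_{s=1}^{m-1}\theta^s(\Phi_s-\Phi_{s-1})\le-\frac{\epsilon\theta^2N}2\big(\Psi-\theta^mN^2\big).
\]
Hence $\Psi(q)\le N^3e^{-\epsilon\theta^2Nq/2}+\theta^mN^2$. Take $s=\lfloor\theta^4Nq/2\rfloor=o(N)$. Since $\theta^{-s}\le e^{\epsilon s/\theta}$,
\[
\Prob(r<s)\le\Phi_s(q)\le\theta^{-s}\Psi(q)\le N^3e^{-\epsilon^2\theta^2Nq/2}+\theta^{m-s}N^2\longrightarrow0.
\]
As $\epsilon$ is arbitrary, the lower bound follows.

\end{document}
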